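# Submodular Label Sets for Range Move Algorithms: Exact Conditions and Optimal Selection

Claude

*Autonomous unpublished manuscript*

**Abstract** Range move algorithms minimize the energy of a Markov Random Field (MRF) by graph cuts over submodular sets of labels. For pairwise potentials $g(|\alpha-\beta|)$ on the labels $\{0,\dots,n\}$, Liu et al. gave a sufficient condition for a set to be submodular. They noted that it is not necessary, and asked for a better way of finding such sets. In this paper, we give a necessary and sufficient condition for every $g$, and we use it to find the best sets. A submodular set of maximum weight can be computed in time $n^{O(1+\kappa)}$, where $\kappa$ measures how narrow the concave parts of $g$ are. Whenever $g$ has a bounded number of concave parts, there is also a polynomial-time approximation scheme. On the negative side, exact selection is NP-hard with one concave point, and the exponent $\kappa$ is optimal up to a constant factor under the Exponential Time Hypothesis. For unrestricted $g$, approximation within $n^{1/3-\varepsilon}$ is NP-hard. Already for piecewise linear potentials, our sets can be $\Omega(\sqrt n)$ times larger than any set that satisfies the earlier condition.

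**Keywords** Markov random field · Range move algorithms · Submodularity · Monge matrices · Approximation schemes

## 1 Introduction

Stereo matching, image restoration and many other vision tasks are posed as the minimization of an MRF energy. The $\alpha$-expansion and $\alpha\beta$-swap algorithms (Boykov et al. 2001) do this by a sequence of graph cuts, each offering two labels to a vertex. Range move algorithms (Veksler 2012; Kumar et al. 2011) offer a whole interval of labels, and were designed for truncated convex potentials.

Liu et al. (2015, 2017) extended range moves to general potentials $g(|\alpha-\beta|)$ by working on *submodular sets* of labels. Their main theorem certifies a set as submodular when all of its differences fall in one suitable interval on which $g$ is convex. It leaves two problems open. First, it says nothing about sets whose differences reach across a concave part of $g$. Second, it does not compare the certified sets with the best ones. This leads to three questions: (i) What is the structure of an arbitrary submodular set? (ii) Can the largest one be found efficiently? (iii) Which property of $g$ makes this difficult?

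Our answers rest on one structural fact. Two parts of a submodular set can lie at a distance where $g$ is concave only if one of them is next to a long gap, or to an end of the set. Long gaps are few, so an algorithm can keep track of them.

The contributions are as follows:

- We give a necessary and sufficient condition for submodularity that holds for every $g$ and contains the theorem of Liu et al. (Theorem 1). For the common robust potentials we give closed forms (Propositions 1 and 2). For the image restoration potential of Liu et al., the size of the available sets grows from 16 to 80 labels.
- We give an exact algorithm and an approximation scheme for selecting a submodular set of maximum weight (Theorem 2).
- We prove lower bounds showing that neither the exponent of the exact algorithm nor the restriction on $g$ in the approximation scheme can be removed (Theorem 3).

Sec. 2 gives the background. The conditions are presented in Sec. 3, the algorithms in Sec. 4 and the lower bounds in Sec. 5. Sec. 6 concludes, and the proofs are in the appendices.

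## 2 Background and related work

### 2.1 Preliminaries

Let $\mathcal L=\{0,\dots,n\}$ with $n\ge2$. An MRF on a graph $(\mathcal P,\mathcal E)$ has the energy
$$E(f)=\sum_{p\in\mathcal P}\theta_p(f_p)+\sum_{(p,q)\in\mathcal E}\theta(f_p,f_q),\qquad \theta(\alpha,\beta)=g(|\alpha-\beta|).$$
We call $g$ the *prior*. As in Liu et al. (2017), it is semimetric: $g(0)=0$ and $g(x)>0$ for $x>0$. Algorithms receive $g$ as a table, and running times count arithmetic operations. Intervals consist of integers unless they are called real.

**Definition 1** *A set $\mathcal L_s=\{l_1<\dots<l_m\}\subseteq\mathcal L$ is submodular if, for all $1\le i,j<m$,*
$$\theta(l_{i+1},l_j)+\theta(l_i,l_{j+1})-\theta(l_i,l_j)-\theta(l_{i+1},l_{j+1})\ge0.\tag{1}$$

The *gaps* of $\mathcal L_s$ are the intervals $I_i=[l_i,l_{i+1}-1]$, of length $|I_i|=l_{i+1}-l_i$. Put $h(t)=g(t+1)-2g(t)+g(t-1)$ for $1\le t<n$. For disjoint intervals $I,J\subseteq[0,n-1]$, put
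$$\Delta(I,J)=\sum_{x\in I}\sum_{y\in J}h(|y-x|).\tag{2}$$
Inequality (1) always holds for $i=j$. For $i\ne j$, its left side equals $\Delta(I_i,I_j)$ by telescoping. Thus a set is submodular exactly when $\Delta\ge0$ on all pairs of distinct gaps.

Since (2) is additive in each argument, subsets of submodular sets are submodular. In particular, any three labels $\alpha<\beta<\gamma$ of a submodular set satisfy
$$g(\gamma-\alpha)\ge g(\gamma-\beta)+g(\beta-\alpha).\tag{3}$$

### 2.2 Range move algorithms

One graph cut minimizes $E$ when $g$ is convex (Ishikawa 2003), and more generally when the pairwise terms are submodular (Schlesinger and Flach 2006). The range swap move on a submodular set is therefore solved exactly. Veksler (2012) suggested using such sets for general priors. To our knowledge, the best previous result on finding them is the following.

**Theorem A** (Liu et al. 2017, Theorem 1) *Let $0\le a<b$. Suppose that $g$ is convex on $[a,b]$ and $a(g(a+1)-g(a))\ge g(a)$. Then every set whose positive differences all lie in $[a,b]$ is submodular.*

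A different approach keeps a large label set and minimizes a submodular surrogate of the energy (Kumar 2014; Ajanthan et al. 2015; Hartley and Ajanthan 2018). It does not identify the sets on which the original energy is submodular.

### 2.3 Related techniques

Inequality (1) is the Monge property (Burkard et al. 1996). In that language, we are looking for Monge principal submatrices of a symmetric Toeplitz matrix.

Our approximation scheme uses the shifting technique (Hochbaum and Maass 1985; Baker 1994), together with repeated simultaneous Diophantine approximation in the spirit of Frank and Tardos (1987). General shifting theorems, such as that of Dvořák and Lahiri (2021), start from a given graph. Here the relevant graph depends on the unknown solution.

Proposition 1 uses the classical fact that moving sums preserve a single sign change (Karlin 1968). Grid layouts and encodings by distinct sums are standard in reductions from the clique problem. The embedding behind Theorem 3(iii) follows the idea used by Codenotti et al. (1998) for circulant graphs.

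## 3 Submodular sets of labels

### 3.1 A necessary and sufficient condition

A point $t$ is *concave* if $h(t)<0$. A *run* $R=[a_R,b_R]$ is a maximal interval of concave points, and $k$ denotes the number of runs. Two distinct gaps *see* $R$ if a point of one and a point of the other are at a distance belonging to $R$.

Let $\rho(t)$ be the least size of an interval $W\subseteq[1,n-1]$ with $t\in W$ and $\sum_{s\in W}h(s)\ge0$. Put $\rho(t)=\infty$ if there is none. Thus $\rho(t)$ measures how quickly the slope of $g$ can make up for its drop at $t$.

**Definition 2** *The width of a run $R$ is $w_R=\max_{t\in R}\min\{t,\rho(t)\}$ if $b_R<n-1$, and $w_R=n$ if $b_R=n-1$. The sharpness of $g$ is*
$$\kappa=\sum_R\lceil b_R/w_R\rceil.$$

An interval that contains a point of $R$ and has a nonnegative sum must leave $R$. Taking $t=\lceil(a_R+b_R)/2\rceil$ therefore gives
$$w_R\ge|R|/2.\tag{4}$$

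**Definition 3** *A gap is $R$-long if its length is at least $w_R/6$, or if it is the first or last gap. The gap $I_i$ is an $R$-anchor if some $I_j$ with $|i-j|\le5$ is $R$-long.*

**Theorem 1** *Let $g$ be any prior, and let $\mathcal L_s$ be a set of $m$ labels.*

*(i) $\mathcal L_s$ is submodular if and only if, for every run $R$, we have $\Delta(I,J)\ge0$ on all pairs of gaps that see $R$ and include an $R$-anchor. There are $O(\kappa m)$ such pairs.*

*(ii) If $\mathcal L_s$ is submodular, then every pair of gaps that sees a run $R$ includes an $R$-anchor*

*(Proof in Appendix A).*

Submodularity depends only on the values of $g$ at the differences of $\mathcal L_s$, so the other values may be changed before applying Theorem 1. Under the hypotheses of Theorem A, replace $g$ by its chord on $[0,a]$ and continue it linearly beyond $b$. The new prior is convex. Hence Theorem A is the case $\kappa=0$, in which no pair has to be tested.

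*Convex–concave functions* The Cauchy, Geman–McClure and Welsch priors are convex and then strictly concave. They have at most one run, and it ends at $n-1$. Thus $\kappa\le1$.

*Truncated convex functions* There is at most one run $R$. The slope is positive before $b_R$ and zero after it, unless $b_R=n-1$. Again $\kappa\le1$.

*General functions* If every run satisfies $b_R\ge(1+\eta)a_R$ for some $\eta\in(0,1]$, then $\kappa=O(k/\eta)$ by (4), regardless of $n$.

### 3.2 Closed forms for common priors

For most robust priors, the four outermost labels decide submodularity.

**Proposition 1** *Let $g$ have exactly one run $[a,b]$. Suppose that either $b=n-1$, or $g$ is affine on $[b,n]$ with a slope $\lambda$ such that $g(x)>\lambda x$ for all $x>0$. A set of $m\ge3$ labels is submodular if and only if $l_{m-1}-l_2<b$ and*
$$g(l_m-l_1)+g(l_{m-1}-l_2)\ge g(l_m-l_2)+g(l_{m-1}-l_1)\tag{5}$$
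*(Proof in Appendix B).*

This covers the convex–concave and truncated convex priors above, and the piecewise linear stereo prior of Liu et al. Priors that rise again after a flat part behave differently.

**Proposition 2** *Let $g(x)=\min\{x,T\}+\max\{x-T',0\}$, where $1\le T<T'<n$. A set is submodular if and only if:*

*(a) any three successive labels of the set satisfy (3); and*

*(b) any sequence of consecutive gaps, each of length at most $T$, has total length at most $T$*

*(Proof in Appendix B).*

By Proposition 2, the set
$$\{x\in\mathcal L:\ x\bmod(T+T')\le T\}\tag{6}$$
is submodular. In contrast, an interval allowed by Theorem A either lies in $[0,T]$ or has $a\ge T'$. It therefore yields at most $1+\max\{T,n/T'\}$ labels. For $T\ge4$, $T'=3T$ and $n=T^2$, this is $1+\sqrt n$, while (6) has more than $n/4$ labels.

*Image restoration* Liu et al. (2017, Sec. 6.1) use $n=255$, with $g(x)=25\min\{x,15\}$ for $x<45$ and $g(x)=25(x-35)$ for $x\ge45$. The same argument shows that Theorem A yields at most 16 labels. Now take (6) with $T=15$ and $T'=45$:
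$$[0,15]\cup[60,75]\cup[120,135]\cup[180,195]\cup[240,255].$$
On the differences of this set, $g(x)/25=x-35\cdot\mathbf 1[x\ge45]$, while the prior of Proposition 2 equals $x-30\cdot\mathbf 1[x\ge45]$. Linear terms do not contribute to $\Delta$, so these 80 labels are submodular for $g$ too. Four shifts of this periodic pattern cover $\mathcal L$. A cover by sets from Theorem A needs at least sixteen.

## 4 Selecting the submodular sets

Given weights $\omega:\mathcal L\to\mathbb Q_{\ge0}$, the *selection problem* asks for a submodular set of maximum total weight. Unit weights give the largest set. Weight one on the uncovered labels, and zero elsewhere, gives the greedy set cover step in the range expansion algorithm of Liu et al., now taken over all submodular sets.

**Theorem 2**

*(i) For every prior, one can construct in time $n^{O(1+\kappa)}$ an acyclic digraph whose start-to-finish paths describe exactly the submodular sets with at least two labels. The selection problem can be solved within the same time bound.*

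*(ii) For every prior with $k\ge1$ runs and every $\varepsilon\in(0,1)$, a submodular set of at least $1-\varepsilon$ times the maximum weight can be found in time $n^{(2k/\varepsilon)^{O(k^2)}}$*

*(Proof in Appendix C).*

Part (ii) applies to every prior with a bounded number of convex or strictly concave pieces, however sharp the junctions are. Both parts use the same dynamic program. It places the gaps one at a time, not necessarily from left to right, and remembers only those that can still interact with the unfilled region. Theorem 1(ii) bounds the memory needed.

## 5 Lower bounds

The Exponential Time Hypothesis (ETH) asserts that 3-SAT requires time exponential in the number of variables.

**Theorem 3** *The following hold for strictly increasing priors.*

*(i) The selection problem is NP-hard for priors with two concave points and weights in $\{0,1\}$. Under ETH, these instances admit neither an exact algorithm with time $f(\kappa)\,n^{o(\kappa)}$ nor a $(1-\varepsilon)$-approximation with time $f(\varepsilon)\,n^{O(1)}$, for any computable $f$.*

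*(ii) With integer weights written in binary, the problem is NP-hard for priors with one concave point.*

*(iii) For unrestricted priors and unit weights, it is NP-hard to approximate within a factor $n^{1/3-\varepsilon}$, for every $\varepsilon\in(0,1/3)$*

*(Proof in Appendix D).*

Part (iii) limits every possible improvement of Theorem A. Unless P = NP, no sufficient condition can both be searched in polynomial time and give nearly largest sets for all priors.

## 6 Conclusions and discussions

We characterized the submodular label sets of an arbitrary prior and determined the complexity of finding the best one. This answers the question on finding submodular sets raised by Liu et al. (2017, Sec. 7). Exact selection is governed by the sharpness $\kappa$, and a bounded number of runs suffices for an approximation scheme.

Our guarantees concern the label sets, and not the final energy of a move-making algorithm. The exponents in Theorem 2 are large, so the closed forms of Sec. 3.2 are the results best suited to direct use. We have not evaluated them experimentally. It also remains open whether exact selection with unit weights is NP-hard when the number of runs is bounded.

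## A Proof of Theorem 1

### A.1 Related lemmas and definitions

The *closure* $\bar I_i$ of a gap is the real interval $[l_i,l_{i+1}]$. Fix a run $R$, and let $\delta(i)$ be the minimum of $|i-j|$ over the $R$-long gaps $I_j$.

**Lemma 1** *A real interval of length $\lambda$ meets the closures of $O(1+\lambda/w_R)$ $R$-anchors.*

*Proof* The gaps whose closures it meets are consecutive. All but the two extreme ones lie inside the interval and are neither first nor last. So at most $2+6\lambda/w_R$ of them are $R$-long. Each anchor among them is within five places of one of these long gaps or of an extreme one. □

**Lemma 2** *Let $t\in R$, $x\in I_i$ and $x+t\in I_j$, where $i=j$ is allowed. If $\delta(i),\delta(j)\ge3$, then there are $p<q$ with $|p-i|\le2$ and $|q-j|\le2$ such that $I_p,I_q$ see $R$ and $\Delta(I_p,I_q)<0$.*

*Proof* All gaps within two places of $I_i$ or $I_j$ exist and are shorter than $w_R/6$. Let $\tau=n$ if $b_R=n-1$. Otherwise, let $\tau\in R$ attain the maximum in Definition 2. In both cases $\tau\ge w_R$, and every integer strictly between $t$ and $\tau$ belongs to $R$.

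*Case 1: $\tau\ge l_{j+2}-l_{i-1}$.* All distances between $I_{i-1}$ and $I_{j+1}$ are greater than $t$ and less than $\tau$. Every term of $\Delta(I_{i-1},I_{j+1})$ is therefore negative.

In the remaining cases, the gaps $I_{i-1},\dots,I_{j+1}$ have total length greater than $w_R$. This forces $j\ge i+4$, since otherwise there would be at most six of them, each shorter than $w_R/6$.

*Case 2: $\tau\le l_{j-1}-l_{i+2}$.* All distances between $I_{i+1}$ and $I_{j-1}$ are greater than $\tau$ and less than $t$. Every term of $\Delta(I_{i+1},I_{j-1})$ is negative.

*Case 3: $l_{j-1}-l_{i+2}<\tau<l_{j+2}-l_{i-1}$.* Here $\tau<n$, so $\tau\in R$ and $\rho(\tau)\ge w_R$. There are indices $u,v$ with $|u-i|\le1$ and $|v-j|\le1$ such that $A=I_u+\tau$ meets $B=I_v$. Note that $u+1<v$. Put $A'=I_{u+1}+\tau$ and $B'=I_{v+1}$. If $\min A\le\min B$, then one of the following holds, according to where $B$ ends:

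- $B\subseteq A$;
- $B\subseteq A\cup A'$, and $B$ meets both $A$ and $A'$;
- $A'\subseteq B$.

If $\min B<\min A$, the same holds with the letters $A$ and $B$ exchanged.

In every case we obtain $X\in\{I_u,I_{u+1},I_u\cup I_{u+1}\}$ and $Y\in\{I_v,I_{v+1},I_v\cup I_{v+1}\}$ such that one of $X+\tau$ and $Y$ contains the other. Moreover, each gap in $X$ sees $R$ together with each gap in $Y$.

Suppose that $Y\subseteq X+\tau$. For each $y\in Y$, the interval $y-X$ contains $\tau$ and has fewer than $\rho(\tau)$ points, so $h$ has a negative sum on it. Hence $\Delta(X,Y)<0$. If $X+\tau\subseteq Y$, the same follows from the intervals $Y-x'$ with $x'\in X$. By additivity, some gap in $X$ and some gap in $Y$ have $\Delta<0$. □

### A.2 Proof of Theorem 1

Part (ii) is immediate from Lemma 2, and the necessity in (i) is clear.

For sufficiency, suppose that $\Delta(I_i,I_j)<0$ with $i<j$. By (2), there are a run $R$, a point $t\in R$ and a point $x\in I_i$ with $x+t\in I_j$. If $\min\{\delta(i),\delta(j)\}\le5$, this pair is one of those tested in (i).

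Otherwise, increase $x$ one unit at a time until $x+t=l_m-1$, and follow the gaps containing $x$ and $x+t$. The smaller of their $\delta$-values changes by at most one in each step, and it ends at zero. At some step it therefore equals 3. At that step, Lemma 2 gives a pair that sees $R$, has $\Delta<0$, and includes a gap with $\delta\le5$. So a tested pair fails.

It remains to count the tested pairs. A gap that sees $R$ together with $I_i$ comes within distance $b_R$ of $l_i$ or of $l_{i+1}$. By Lemma 1, only $O(\lceil b_R/w_R\rceil)$ such gaps are $R$-anchors. Summing over $i$ and $R$ gives $O(\kappa m)$. □

## B Proofs of Propositions 1 and 2

For a fixed gap $I_i$ and $y\ge l_{i+1}$, let $W_y=y-I_i$ and $H(y)=\sum_{s\in W_y}h(s)$. Then $\Delta(I_i,I_j)=\sum_{y\in I_j}H(y)$ for $j>i$.

*Proof of Proposition 1.* Inequality (5) says that $\Delta(I_1,I_{m-1})\ge0$, so it is necessary. The inequality $l_{m-1}-l_2<b$ is automatic if $b=n-1$. In the other case, its failure would give
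$$g(l_{m-1}-l_1)-g(l_{m-1}-l_2)=\lambda(l_2-l_1)<g(l_2-l_1),$$
contrary to (3).

Conversely, assume that $l_{m-1}-l_2<b$ and that $\Delta(I_i,I_j)<0$ for some $i<j$. We show that (5) fails. Note that $h\ge0$ below $a$, and $h=0$ above $b$.

Choose $y\in I_j$ with $H(y)<0$. Then $\max W_y\ge a$, so every point that enters the window as $y$ increases has $h\le0$. As long as the points that leave are below $a$, the value of $H$ does not increase. Once the window starts at or above $a$, all of its terms are nonpositive, and one is negative if it starts at or below $b$. Thus $H(y')\le0$ for all $y'\ge y$, and the inequality is strict when $\min W_{y'}\le b$.

For $y'=l_{m-1}$ we have $\min W_{y'}\le l_{m-1}-l_2+1\le b$. Hence $\Delta(I_i,I_{m-1})<0$ if $j<m-1$, and this also holds trivially if $j=m-1$. The same argument for the reflected set now gives $\Delta(I_1,I_{m-1})<0$. □

*Proof of Proposition 2.* Condition (a) is necessary. If consecutive gaps of length at most $T$ have total length $s$, repeated use of (3) gives $g(s)\ge s$. This means $s\le T$, so (b) is necessary.

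Assume (a) and (b), and choose $i<j$ with $\Delta(I_i,I_j)<0$ and $j-i$ minimal. By (a), $j\ge i+2$. Here
$$H(y)=\mathbf 1[y-T'\in I_i]-\mathbf 1[y-T\in I_i].$$
Some $y\in I_j$ has $H(y)<0$, and so $y-T'<l_i$. Hence $H(y')=-\mathbf 1[y'-T\in I_i]$ for $l_{i+1}\le y'<l_j$. By minimality, all these values vanish. The distances between $I_i$ and these points $y'$ fill $[1,l_j-l_i-1]$, so $l_j-l_i\le T$.

By reflection, $l_{j+1}-l_{i+1}\le T$. All of $I_i,\dots,I_j$ thus have length at most $T$, and (b) gives $l_{j+1}-l_i\le T$. But then $\Delta(I_i,I_j)=0$, a contradiction. □

## C Proof of Theorem 2

### C.1 The dynamic program

For a label set $S$, let $\Gamma(S)$ be the graph on its gaps in which two gaps are adjacent if they are consecutive or see some run. A *path decomposition* of a graph is a sequence of vertex sets, called bags, such that each edge lies in a bag and each vertex lies in a nonempty consecutive range of bags.

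**Lemma 3** *Given $p\ge1$, one can construct in time $n^{O(p)}$ an acyclic digraph with the following properties. Every start-to-finish path describes a submodular set, and has the weight of that set. Every submodular $S$ with $|S|\ge2$ is described, provided that $\Gamma(S)$ has a path decomposition with bags of size at most $p$.*

*Proof* We build one component for each choice of the smallest label $\alpha$ and the largest label $\beta$. A state is a pair $(X,\mathcal B)$, where $X\subseteq[\alpha,\beta-1]$ is the unfilled region and $\mathcal B$ is a set of intervals already placed. The start state is $([\alpha,\beta-1],\varnothing)$, and it carries weight $\omega(\beta)$. The finish state has $X=\varnothing$.

An arc chooses a nonempty interval $I\subseteq X$ with $\Delta(I,J)\ge0$ for all $J\in\mathcal B$. It has weight $\omega(\min I)$ and leads to $(X\setminus I,\mathcal B')$. Here $\mathcal B'$ consists of the members of $\mathcal B\cup\{I\}$ having a point whose distance to some point of $X\setminus I$ is either 1 or concave. The arc is allowed only if $|\mathcal B'|\le p$.

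In a reachable state, each maximal interval of $X$ starts at $\alpha$ or immediately after a member of $\mathcal B$. So $X$ consists of at most $p+1$ intervals, and there are $n^{O(p)}$ states.

A start-to-finish path partitions $[\alpha,\beta-1]$ into the gaps of a label set. Suppose that $J$ was placed before $I$. Either $\Delta(I,J)\ge0$ was checked, or $J$ had been dropped. In the second case, no distance between $I$ and $J$ is concave, so $\Delta(I,J)\ge0$ as well. The set is therefore submodular.

Conversely, place the gaps of $S$ in the order of their first bags. After $I$ is placed, every placed gap with an unplaced neighbour in $\Gamma(S)$ lies in the first bag of $I$. Hence $|\mathcal B'|\le p$ throughout. □

A longest path computation gives the heaviest described set. Single labels are checked separately.

### C.2 Proof of Theorem 2(i)

Let $S$ be submodular. Extend the closure of each gap $I$ on both sides by $\max\{b_R: I\text{ is an }R\text{-anchor}\}$, or by zero if there is no such run. By Theorem 1(ii), adjacent vertices of $\Gamma(S)$ have intersecting extended intervals. By Lemma 1, each real point lies in at most
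$$2+\sum_R O(1+b_R/w_R)=O(1+\kappa)$$
extended intervals. Sweeping the line gives a path decomposition with bags of this size, and Lemma 3 applies. □

### C.3 Proof of Theorem 2(ii)

We show that deleting a small fraction of the weight makes the bags small. The idea is to cut the line into pieces and stack them, so that interacting points come closer together, and then to repeat. Fix an integer $N\ge4$.

A *frame* consists of:

- finitely many disjoint bounded real intervals, called *tracks*, with union $Y$;
- a *coordinate* $\pi:Y\to\mathbb R$ that is a translation on each track;
- a set of *active* runs, each with a real interval $[\alpha_R,\beta_R]$ of length $b_R-a_R$, such that
$$x,y\in Y,\quad y-x\in R\quad\Longrightarrow\quad\pi(y)-\pi(x)\in[\alpha_R,\beta_R].\tag{7}$$

The *rank* of a frame is the number of nonzero endpoints $\alpha_R,\beta_R$, counted with multiplicity. Let $\Gamma_Y(S)$ be the graph on those gaps of $S$ whose closures lie in a single track. Two of them are adjacent if they are consecutive or see an active run. Below, we identify gaps with their closures.

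**Lemma 4** *There is an absolute constant $c$ with the following property. Take any weights $\omega\ge0$ and any frame with at most $M$ tracks and rank at most $e\le2k$. Then there is a set $\mathcal D\subseteq\mathcal L\cap Y$ with $\omega(\mathcal D)\le\frac{2e}N\,\omega(\mathcal L\cap Y)$ such that, for every submodular $S$ disjoint from $\mathcal D$, the graph $\Gamma_Y(S)$ has a path decomposition with bags of size at most $ckM(2N^{2k+1})^e$.*

*Proof* We use induction on $e$. If the rank is zero, take $\mathcal D=\varnothing$. By (7), adjacent gaps have intersecting coordinate intervals. Each coordinate belongs to at most $2M$ gaps, so a sweep gives bags of size at most $2M$.

Otherwise, let $t>0$ be the largest absolute value of an endpoint. By Dirichlet's simultaneous approximation theorem, there is an integer $Q\in[1,N^{2k}]$ such that, with $q=t/Q$, every endpoint is within $q/N$ of a multiple of $q$.

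*Step 1: deletion.* Call a point of $Y$ a *wall point* if $\pi\bmod Nt<t$, and a *slit point* if $\pi\bmod q<q/N$. Adding a constant to $\pi$ preserves (7). If this constant is uniform in $[0,Nt)$, a given point is of each kind with probability $1/N$. We fix the constant so that the labels of these two kinds have weight at most $\frac2N\omega(\mathcal L\cap Y)$, and we put them in $\mathcal D$.

*Step 2: smaller frames.* For $\nu\in\mathbb Z$, *block* $\nu$ is the set of points with $\nu Nt\le\pi<(\nu+1)Nt$. Let $Y_\nu$ be this block without its wall and slit points. Each old track leaves at most $NQ$ intervals in $Y_\nu$. These are the new tracks, and the new coordinate is $\pi'=\pi\bmod q\in[q/N,q)$.

Call an active run *wide* if its two endpoints are nearest to different multiples of $q$. Then $b_R-a_R\ge q/2$, and so $w_R\ge q/4$ by (4). Wide runs become inactive.

For any other active run, let $zq$ be the common nearest multiple. Its new interval is $[\alpha_R-zq,\beta_R-zq]\subseteq[-q/N,q/N]$. To check (7), let $x,y\in Y_\nu$ with $y-x\in R$. The numbers $\pi'(y)-\pi'(x)$ and $\pi(y)-\pi(x)-zq$ are congruent modulo $q$. The first has absolute value less than $q-q/N$, and the second at most $q/N$. Hence they are equal.

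Every endpoint that was a multiple of $q$ is either discarded or becomes zero. This includes the zero endpoints and those of absolute value $t$, so the rank drops. Apply the induction hypothesis to each $Y_\nu$, and add the resulting sets to $\mathcal D$. The $Y_\nu$ are disjoint, so the bound on $\omega(\mathcal D)$ follows.

*Step 3: the decomposition.* Let $S$ be submodular and disjoint from $\mathcal D$. Let $\mathcal A$ consist of the vertices of $\Gamma_Y(S)$ that contain a wall or slit point, or are $R$-anchors for a wide run $R$. Let $\mathcal A_\nu$ be the members of $\mathcal A$ that meet one of the blocks $\nu-1,\nu,\nu+1$.

The wall and slit points of these three blocks form $O(MNQ)$ real intervals. Each contains no label of $S$, and hence meets at most one gap. Each track meets the three blocks in a real interval of length at most $3Nt=3NQq$. By Lemma 1, this interval meets $O(NQ)$ anchors of each wide run. Therefore $|\mathcal A_\nu|\le ckMNQ$ for a suitable absolute constant $c\ge2$.

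Take the decomposition of each $\Gamma_{Y_\nu}(S)$, with one empty bag if the graph is empty. Remove the vertices of $\mathcal A$ from its bags, and then add $\mathcal A_\nu$ to every bag. Concatenate these sequences in increasing order of $\nu$.

A vertex outside $\mathcal A$ belongs to exactly one $\Gamma_{Y_\nu}(S)$. A vertex of $\mathcal A$ belongs to $\mathcal A_\nu$ for a consecutive range of $\nu$, since its coordinates form a real interval. So every vertex lies in a consecutive range of bags.

Now consider an edge. Its two gaps contain points whose coordinates differ by at most $t$. If one gap is in $\mathcal A$, let $\nu$ be the block containing this point of the other gap. The first gap is then in $\mathcal A_\nu$, so the edge is covered.

If neither gap is in $\mathcal A$, both lie in the same $Y_\nu$, because coordinates in different sets $Y_\nu$ differ by more than $t$. By Theorem 1(ii), they do not see a wide run. The edge thus belongs to $\Gamma_{Y_\nu}(S)$ and is covered.

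Finally, every bag has size at most
$$ckMNQ\big((2N^{2k+1})^{e-1}+1\big)\le ckM(2N^{2k+1})^e.\qquad\square$$

To prove Theorem 2(ii), let $S^*$ be an optimal set and let $N=\lceil4k/\varepsilon\rceil$. Take the frame with the single real track $[0,n]$, the identity coordinate, and all runs active with $\alpha_R=a_R$ and $\beta_R=b_R$. Apply Lemma 4 with $e=2k$ and with the weights set to zero outside $S^*$.

The set $S=S^*\setminus\mathcal D$ is submodular and has weight at least $(1-\varepsilon)\omega(S^*)$. The graph $\Gamma(S)$ has a path decomposition with bags of size at most $p=ck(2N^{2k+1})^{2k}$. Lemma 3, run with this $p$ and the original weights, finds a submodular set at least as heavy as $S$. The algorithm does not need to know $\mathcal D$. □

## D Proof of Theorem 3

Let $G=(V,F)$ be a simple graph with $N$ vertices and at least one edge. We use the following published results.

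- Deciding whether $G$ has a clique of size $K$ is NP-hard. Under ETH it cannot be done in time $f(K)N^{o(K)}$ (Chen et al. 2006).
- For every $\varepsilon>0$, it is NP-hard to approximate the largest clique within $N^{1-\varepsilon}$ (Zuckerman 2007).
- There are $N$ positive integers of size $O(N^3)$ such that a sum of three of them determines the multiset of summands (Bose and Chowla 1962). They are discrete logarithms in a field of size $O(N^3)$, so they can be computed in time polynomial in $N$.

### D.1 From cliques to inequalities on a grid

Let $2\le K\le N$. Number the pairs $(i,v)\in[1,K]\times V$ by $e=1,\dots,KN$, and put $\psi(i,v)=2(e+3KNe^2)$. A sum of two such values determines $e+e'$ and $e^2+e'^2$, and hence the two summands. Let $B=K\max\psi$ and $Q=K(K+1)$.

The grid has rows $0,\dots,2Q+1$ and columns $-1,\dots,2K+1$. In row 0, there are $K$ tokens in column 0. For $i=1,\dots,K$ in turn, token $i$ walks from column 0 to column $2i$, one column per row, and stays there. This process ends in row $Q$. In the step from row $r$, the walking token moves from a column $j\equiv r\pmod 2$ to $j+1$. Any two tokens meet in a positive column.

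We define lists $\Lambda_{r,j}$. For $r\le Q$ and $j\ne0$, the list is:

- $\{0\}$, if the position holds no token;
- $\{\psi(i,v):v\in V\}$, if it holds only token $i$;
- $\{\psi(i,v)+\psi(i',v'):vv'\in F\}$, if it holds tokens $i$ and $i'$.

Let $\Lambda_{0,0}=\{0\}$. For $1\le r\le Q$, let $\Lambda_{r,0}$ consist of the even numbers in $[-B,0]$. The remaining rows are mirror images: $\Lambda_{2Q+1-r,j}=\Lambda_{r,j}$. All entries are even and have absolute value at most $B$.

**Lemma 5** *$G$ has a clique of size $K$ if and only if there are $u_{r,j}\in\Lambda_{r,j}$ such that*
$$u_{r,j}+u_{r,j+1}\le u_{r+1,j}+u_{r+1,j+1}\tag{8}$$
*for all $0\le r\le2Q$ and $-1\le j\le2K$ with $r+j$ even.*

*Proof* Given a clique $v_1,\dots,v_K$, let token $i$ carry $\psi(i,v_i)$. For $j\ne0$, let $u_{r,j}$ be the total carried at that position, and choose $u_{r,0}$ to make the row sum zero. Mirror these values. Then (8) holds with equality.

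Conversely, assume (8). For each $r$, the pairs in (8) are disjoint and cover all columns except an outer one, whose entries are zero. So the row sums are nondecreasing. The first and last rows are zero, and hence (8) always holds with equality.

We show by induction on $r\le Q$ that each token $i$ outside column 0 carries a fixed value $\psi(i,v_i)$, and that $u_{r,j}$ is the total carried in column $j$ for $j\ne0$. In a pair of columns without the walking token, the odd column is zero in both rows, so the even column is copied. In the pair with the walking token $i$, there are three cases.

If the token leaves column 0, its new entry defines $v_i$. If it enters an even column, that column receives the sum of the pair. When token $i'$ is already there, the list and the uniqueness of sums force $v_iv_{i'}\in F$. If it leaves a positive even column, the uniqueness of sums forces both tokens to keep their values.

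All pairs of tokens meet, so $v_1,\dots,v_K$ form a clique. □

### D.2 Proof of Theorem 3(i) and (ii)

*The instance.* Put
$$z_{r,j}(u)=\begin{cases}u-4Br,&r+j\text{ even},\\ 2(u+4Br),&r+j\text{ odd}.\end{cases}$$
On the lists, these values are at most $Z=2B+8B(2Q+1)$ in absolute value. Set
$$D=12Z\big(Z+(2Q+2)(2K+4)\big),\qquad P=6D(2K+4),$$
$$T=P-2D-1,\qquad n=(2Q+2)P.$$
Then $n=N^{O(1)}$, $2Z\le D/6$, $4Z^2<3D$ and $2Zn<D^2$.

*Cell* $(r,j)$ consists of the labels $rP+6D(j+2)+z_{r,j}(u)$ with $u\in\Lambda_{r,j}$. These labels get weight one and all others weight zero, so we need only consider subsets of the union of the cells. A *transversal* has exactly one label from each cell. The prior is
$$g(x)=x^2-18D\max\{x-T,0\}+2D^2\,\mathbf 1[x>0].\tag{9}$$
It is strictly increasing. Its runs are $\{1\}$ and $\{T\}$, with widths $1$ and $9D$, so $\kappa=\Theta(K)$. For a gap $I$ to the left of a gap $J$, formula (2) gives
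$$\tfrac12\Delta(I,J)=|I||J|-9D\,|(I+T)\cap J|-D^2\,\mathbf 1[I,J\text{ are consecutive}].\tag{10}$$

**Lemma 6** *A transversal is submodular if and only if its values $u_{r,j}$ satisfy (8). This remains true if the last term of (9) is omitted.*

*Proof* Gaps within a row have length between $5.8D$ and $6.2D$. Gaps between rows have length between $11D$ and $13D$. Two consecutive gaps have total length below $T$, so (10) is positive for them. For other pairs, (10) is nonnegative if one gap has length at least $9D$. It remains to consider two gaps that each lie within a row.

Let $I$ run from cell $(r,j)$ to cell $(r,j+1)$. If $r$ is the last row, then $I+T$ meets no gap. Otherwise, it meets only the gap $J$ from $(r+1,j)$ to $(r+1,j+1)$ and the gap before $J$. The overlap with the latter is at most $3D$. Since $27D^2<(5.8D)^2$, that pair satisfies $\Delta>0$.

Let $a,b,c,d$ be the $z$-values in the cells $(r,j)$, $(r,j+1)$, $(r+1,j)$ and $(r+1,j+1)$, and put $\Phi=c+2d-2a-b$. Then
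$$\begin{aligned}\tfrac12\Delta(I,J)&=(6D+b-a)(6D+d-c)-9D(4D-1+b-c)\\&=3D(\Phi+3)+(b-a)(d-c).\end{aligned}$$
The last product has absolute value less than $3D$. Hence $\Delta(I,J)>0$ if $\Phi\ge0$, and $\Delta(I,J)<0$ if $\Phi\le-4$.

If $r+j$ is odd, then
$$\Phi=12B+u_{r+1,j}+4u_{r+1,j+1}-4u_{r,j}-u_{r,j+1}>0.$$
If $r+j$ is even, then
$$\Phi=2(u_{r+1,j}+u_{r+1,j+1}-u_{r,j}-u_{r,j+1}).$$
This is a multiple of 4, and it is nonnegative exactly when (8) holds. □

*Part (i).* Suppose that a set of at least three labels has two in one cell. It then has a gap of length at most $2Z$. This gap and a consecutive one make (10) negative, since $2Zn<D^2$.

A submodular set of weight at least $(2Q+2)(2K+3)$ must therefore be a transversal. By Lemmas 5 and 6, one exists exactly when $G$ has a clique of size $K$. This proves NP-hardness. Since $n=N^{O(1)}$ and $\kappa=\Theta(K)$, it also proves the lower bound for exact algorithms.

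Finally, an approximation with $1/\varepsilon=1+(2Q+2)(2K+3)$ decides the same question. A running time of $f(\varepsilon)n^{O(1)}$ would solve the clique problem in time $f'(K)N^{O(1)}$, contrary to ETH. □

*Part (ii).* Omit the last term of (9), so that $T$ is the only concave point. Give each label in a cell of row $r$ the weight $(n+2)^{2Q+1-r}$. One such label outweighs all later rows together.

Let $S$ be submodular but not a transversal. Let $r$ be the first row in which some cell does not hold exactly one label of $S$. We claim that no cell $(r,j)$ holds two. This is clear if $r=0$ or $j=2K+1$, since those cells are singletons. Otherwise, a gap $J$ between two labels of the cell would lie in $I+T$, where $I$ is the gap from $(r-1,j)$ to $(r-1,j+1)$. This would give $\frac12\Delta(I,J)=(|I|-9D)|J|<0$.

So row $r$ lacks a label, and $S$ is lighter than a transversal. By Lemmas 5 and 6, the weight of a transversal is attainable exactly when $G$ has a clique of size $K$. □

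### D.3 Proof of Theorem 3(iii)

Let $p_v$, $v\in V$, be Bose–Chowla integers. Put $n=\max_v p_v=O(N^3)$ and $A=\{|p_u-p_v|:uv\in F\}$. Define
$$g(x)=(n+1)x+\beta(x),\qquad\beta(x)=\begin{cases}0,&x\in A\cup\{0\},\\ n+1-x,&\text{otherwise}.\end{cases}$$
This prior is strictly increasing. The numbers $p_v$ of a clique form a submodular set, because $g$ is linear on their differences.

Conversely, let $l_1<\dots<l_m$ be submodular, with $m\ge4$. For $i<j<m$, inequality (3) gives $\beta(l_m-l_i)\ge\beta(l_j-l_i)$. This forces $l_j-l_i\in A$. In particular, for $2\le i<m$ we can write $l_i-l_1=p_{u_i}-p_{v_i}$ with $u_iv_i\in F$.

For distinct $i,j$ in this range, also write $l_i-l_j=p_u-p_v$ with $uv\in F$. The uniqueness of triple sums gives
$$\{u_i,v_j,v\}=\{v_i,u_j,u\}$$
as multisets. If $u_i=u_j$, then $v=v_i$ and $u=v_j$, so $v_iv_j\in F$. If $u_i\ne u_j$, then $u_i=u$, $v_j=v_i$ and $v=u_j$, so $u_iu_j\in F$.

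The ordered pairs $(u_i,v_i)$ are distinct, and any two agree in one coordinate. Hence they all agree in the same coordinate. The common vertex and the $m-2$ other vertices form a clique of size $m-1$.

An approximation within $n^{1/3-\varepsilon}$ for the largest submodular set would therefore approximate the largest clique within $O(N^{1-3\varepsilon})$, which is NP-hard. □
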